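# A Short Proof of the Asymptotic Expansion for Semi-supervised Inference with Block-wise Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Song, Lin and Zhou (2024). The theorem consists of three uniform rates for the nodewise lasso and a linear expansion of a double debiased estimator for block-wise missing data. The main device is to compare each nodewise solution with a random multiple of the true precision column, after which one deterministic inequality yields all three rates. No lasso theory is cited in the proof, and the only probabilistic tool is Bernstein's inequality. The argument also recovers their oracle inequality, bounds the remainder of the expansion explicitly, and weakens the conditions on the unlabelled sample size.

**Keywords:** block-missing data, debiased lasso, KKT conditions, nodewise regression, semi-supervised inference

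## 1. Introduction

When covariates come from several sources, a labelled subject may lack all measurements from some of them. Yu et al. (2020) studied sparse prediction from such block-missing data, and Xue et al. (2021) combined imputation with unlabelled data to obtain confidence intervals. Song et al. (2024) avoided imputation by adding a second bias correction to the debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). More recently, Risebrow and Berrett (2026) derived minimax estimation rates, and Long et al. (2026) developed decentralized inference. These last two papers analyse different estimators.

The main result of Song et al. (2024) is their Theorem 3. Its proof passes through four lemmas and an oracle inequality, which rest on the compatibility theory of Bühlmann and van de Geer (2011). For the nodewise lasso it refers to the proof of Theorem 2.4 of van de Geer et al. (2014). The established treatment of the nodewise lasso has three stages; see also Janková and van de Geer (2018). One first bounds the error of the regression coefficients, then analyses the residual variance estimator $\hat\tau_j^2$, and finally combines the two bounds to control their quotient.

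In this paper, one calculation replaces these three stages. Let $\widehat C_j$ be the nodewise solution, normalized to have $j$-th entry one, and let $\Theta_j$ be the $j$-th column of the precision matrix. The usual centring of $\widehat C_j$ is its population value $\tau_j^2\Theta_j$. We study instead
$$h=\widehat C_j-\hat\tau_j^2\Theta_j .$$
The Karush–Kuhn–Tucker (KKT) conditions show that $h$ satisfies the same kind of equation as an ordinary lasso error. Its $j$-th entry is exactly $1-\hat\tau_j^2/\tau_j^2$, and $h/\hat\tau_j^2$ is exactly the error in estimating $\Theta_j$. A bound on $h$ therefore gives all three rates. The inequality that bounds $h$ also handles the other two lasso problems in the procedure, so no separate oracle argument is needed.

Several ingredients are known. The deterministic inequality is the cone argument of Bickel et al. (2009), combined with the entrywise perturbation bound of van de Geer and Bühlmann (2009). Loh and Wainwright (2012) use general quadratic losses and bound their scores directly, as we do. The nodewise KKT identity appears in van de Geer et al. (2014) and Janková and van de Geer (2017). The closest viewpoint to ours is that of Liu and Luo (2015), who estimate a precision column by a penalized quadratic, but their estimator involves no estimated residual variance. The algebraic decompositions (14) and (17) below are those of Song et al. (2024). We have not seen the random centring used to derive the nodewise rates.

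Section 2 recalls the model and the estimator. Section 3 states the results and checks that they contain the original ones, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and Methodology

### 2.1 Model and Data Description

Let
$$Y=X^\top\beta^\star+\epsilon, \tag{1}$$
where $X\in\mathbb R^p$ and the error $\epsilon$ is centred and independent of $X$. Write $\Sigma=\mathbb E(XX^\top)$ and $s_0=\|\beta^\star\|_0$.

The $n$ labelled subjects form groups $\mathcal S_1,\dots,\mathcal S_K$ of sizes $n_1,\dots,n_K$. Group $k$ records $Y$ and $Z^{(k)}=X_{\mathcal I(k)}$, where $|\mathcal I(k)|=p_k\ge2$ and the sets $\mathcal I(k)$ cover $\{1,\dots,p\}$. Vectors belonging to group $k$ are indexed by $\mathcal I(k)$, and $\mathcal H(j)=\{k:j\in\mathcal I(k)\}$. There are also $N$ unlabelled vectors $X_{n+1},\dots,X_{n+N}$. Limits are taken as $n\to\infty$, and we assume throughout:

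(A1) group $k$ is an i.i.d. sample of $(Y,Z^{(k)})$, and the unlabelled data are an i.i.d. sample of $X$;

(A2) distinct groups are independent, and the labelled data are independent of the unlabelled data;

(A3) $n/N\to0$;

(A4) $p\to\infty$.

### 2.2 The Double Debiased Estimator

The construction in this subsection is due to Song et al. (2024). Let $\{Z^{(k)}\}^\top\theta^{(k)}$ be the best linear predictor of $Y$ from $Z^{(k)}$, with residual $\delta^{(k)}$. Put $s^{(k)}=\|\theta^{(k)}\|_0$ and $\Sigma^{(k)}=\Sigma_{\mathcal I(k),\mathcal I(k)}$. The normal equations and (1) give
$$\mathbb E\{Z^{(k)}\delta^{(k)}\}=0,\qquad \Sigma^{(k)}\theta^{(k)}=(\Sigma\beta^\star)_{\mathcal I(k)}. \tag{2}$$

Let $\widehat\Sigma_N$ be the average of $X_iX_i^\top$ over the unlabelled sample. Let $\widehat\Sigma^{(k)}$ be the average of $Z_i^{(k)}\{Z_i^{(k)}\}^\top$ over group $k$, and let $\widetilde\Sigma^{(k)}$ be the same average over group $k$ pooled with the unlabelled sample. Define
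$$\hat\theta^{(k)}\in\arg\min_\theta\Big(\frac1{n_k}\sum_{i\in\mathcal S_k}\big[Y_i-\{Z_i^{(k)}\}^\top\theta\big]^2+\lambda_k\|\theta\|_1\Big), \tag{3}$$
$$SS_k=\widetilde\Sigma^{(k)}\hat\theta^{(k)}+\frac1{n_k}\sum_{i\in\mathcal S_k}Z_i^{(k)}\big[Y_i-\{Z_i^{(k)}\}^\top\hat\theta^{(k)}\big].$$
The groups are combined with the convex weights $w_{kj}=\sqrt{n_k}/\sum_{k'\in\mathcal H(j)}\sqrt{n_{k'}}$, giving $\bar S_j=\sum_{k\in\mathcal H(j)}w_{kj}(SS_k)_j$. The initial estimator is
$$\hat\beta_\lambda\in\arg\min_\beta\Big(\tfrac12\beta^\top\widehat\Sigma_N\beta-\bar S^\top\beta+\lambda\|\beta\|_1\Big). \tag{4}$$

The nodewise lasso (Meinshausen and Bühlmann, 2006; van de Geer et al., 2014) can be written as
$$\widehat C_j\in\arg\min_{c:\,c_j=1}\big(c^\top\widehat\Sigma_Nc+2\lambda_j^{(u)}\|c_{-j}\|_1\big),\qquad
\hat\tau_j^2=\widehat C_j^\top\widehat\Sigma_N\widehat C_j+\lambda_j^{(u)}\|(\widehat C_j)_{-j}\|_1, \tag{5}$$
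where $c_{-j}$ is $c$ without its $j$-th entry. Let $\widehat\Theta$ have $j$-th row $\widehat\Theta_j^\top$, where $\widehat\Theta_j=\widehat C_j/\hat\tau_j^2$. The final estimator is
$$\hat\beta=\hat\beta_\lambda+\widehat\Theta(\bar S-\widehat\Sigma_N\hat\beta_\lambda). \tag{6}$$
Its leading term involves the vector $\xi\in\mathbb R^p$ defined by
$$\xi_j=\sum_{k\in\mathcal H(j)}w_{kj}\,\xi_j^{(k)},\qquad \xi^{(k)}=\frac1{n_k}\sum_{i\in\mathcal S_k}Z_i^{(k)}\delta_i^{(k)}.$$
In the notation of Song et al. (2024), $\xi=\boldsymbol J^{-1}\mathbf X_{fill}^\top\delta_w$.

**Remark 1** *The results hold for every choice of minimizers. The proofs show that, on the events considered, (4) has a minimizer and every $\hat\tau_j^2$ is positive. Where this fails, the estimators may be defined arbitrarily.*

## 3. Asymptotic Properties

For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. The sub-Gaussian norm is $\|U\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{U^2/t^2}\le2\}$. We write $a\lesssim b$ if $a\le Cb$ for a nonrandom constant $C$, and all assertions are for sufficiently large $n$.

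Let $\Theta=\Sigma^{-1}$ have columns $\Theta_j$. Then $\tau_j^2=1/\Theta_{jj}$ is the residual variance in the linear regression of the $j$-th covariate on the others. Put
$$d_j=\|\Theta_j\|_0,\qquad d=\max_jd_j,\qquad r=\sqrt{\frac{\log p}N},\qquad r_k=\sqrt{\frac{\log p_k}{n_k}},\qquad a_n=\max_k\frac{s^{(k)}\log p_k}{\sqrt n}.$$
As usual for the lasso, a *suitable* tuning parameter $\lambda\asymp b$ is one with $Cb\le\lambda\le C'b$, where $C$ is a sufficiently large constant.

The following conditions are those of Song et al. (2024), with the constants $L,\kappa>0$ made explicit.

(B1) $\mathbb EX=0$, and $\|u^\top X\|_{\psi_2}\le L\|u\|_2$ for all $u\in\mathbb R^p$.

(B2) All eigenvalues of $\Sigma$ are at least $\kappa$.

(B3) $\mathbb EY^2\le L^2$.

(C1) $K$ is fixed.

(C2) $\|\delta^{(k)}\|_{\psi_2}\le L$ for every $k$.

(C3) $\max_ks^{(k)}r_k\to0$.

We first record the oracle inequality. It is a by-product and is not used to prove the main theorem.

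**Theorem 2** *(Oracle inequality) Assume (B1)–(B3), (C1)–(C3), $\log p\lesssim\min_kn_k$ and $s_0r\to0$. Take suitable $\lambda_k\asymp r_k$ and, for a sufficiently large constant $C$,*
$$\lambda\ge C\Big[\max_j\sum_{k\in\mathcal H(j)}w_{kj}\Big\{\sqrt{\log p/n_k}+s^{(k)}r_k^2\Big\}+r\min(s_0,1)\Big].$$
*Then, with probability at least $1-p^{-1}-\sum_kp_k^{-1}$,*
$$(\hat\beta_\lambda-\beta^\star)^\top\widehat\Sigma_N(\hat\beta_\lambda-\beta^\star)+\lambda\|\hat\beta_\lambda-\beta^\star\|_1\le16\lambda^2s_0/\kappa .$$

This contains Theorem 2 of Song et al. (2024). Their choice of $\lambda$ has $r\sqrt{s_0}$ in place of $r\min(s_0,1)$, and a quantity that is at least $s^{(k)}r_k^2/2$ in place of $s^{(k)}r_k^2$.

The next theorem is the main result.

**Theorem 3** *Assume (B1), (B2) and $dr\to0$, and take suitable $\lambda_j^{(u)}\asymp r$, uniformly in $j$.*

*(i) With probability tending to one, simultaneously for all $j$,*
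$$\|\widehat\Theta_j-\Theta_j\|_1\lesssim d_jr,\qquad \|\widehat\Theta_j-\Theta_j\|_2\lesssim\sqrt{d_j}\,r,\qquad |\hat\tau_j^2-\tau_j^2|\lesssim\sqrt{d_j}\,r .$$

*(ii) Assume also (B3), (C1) and (C2). Suppose that $n_k\asymp n$ and $s^{(k)}\ge1$ for every $k$, and that*
$$\rho_n:=\sqrt d\,a_n+\sqrt{\frac{dn\log p}N}+\frac{s_0\log p}{\sqrt N}\to0. \tag{7}$$
*Then, for suitable $\lambda_k\asymp\sqrt{\log p_k/n}$ and $\lambda\asymp\sqrt{\log p/n}$,*
$$\sqrt n(\hat\beta-\beta^\star)=\sqrt n\,\widehat\Theta\xi+\Delta,\qquad \|\Delta\|_\infty=O_p(\rho_n)=o_p(1).$$

We check that this contains Theorem 3 of Song et al. (2024). They count off-diagonal entries, $s_j=d_j-1$. With $\bar s=d-1$, their growth conditions are
$$\begin{gathered}
\bar s\,r\to0,\qquad a_n\to0,\qquad \sqrt{\bar s}\,a_n\to0,\qquad N\gtrsim\max_k\frac{n_k^2}{s^{(k)}\log p_k},\\
s_0\ll\min\Big\{\frac Nn,\ \frac{\sqrt N}{\log p},\ \frac N{\bar s\,n\log p}\Big\}.
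\end{gathered} \tag{8}$$
The condition on $N$ forces $s^{(k)}\ge1$ and $p_k\ge2$. The first and third terms of (7) tend to zero directly by (8). For the second, choose $k$ with $p_k$ largest. Then $p\le Kp_k$, so
$$\frac{dn\log p}N\lesssim\frac{d\,s^{(k)}\log^2p_k}{n}\le d\,a_n^2\to0 .$$
Thus (8) implies (7). It also gives $dr=\bar s\,r+r\to0$.

The converse fails. If all sparsities are bounded and $\log p_k\asymp\log n$, then (8) requires $N\gtrsim n^2/\log n$, whereas (7) requires only $N\gg n\log n$.

**Remark 4** *Song et al. (2024) state part (i) with $s_j$ in place of $d_j$, which is equivalent when $s_j\ge1$. They also leave the size of the tuning constants implicit. Their statement must be read with $\max(s_j,1)$ and with suitable constants, as the case $X\sim N(0,I)$, $r\to0$ shows.*

*Here $s_1=0$, but $\widehat\Theta_1=\Theta_1$ would force $(\widehat\Sigma_N)_{11}=1$, which has probability zero. Next take $\lambda_1^{(u)}=r/2$ and write $\hat\gamma=-(\widehat C_1)_{-1}$. Given the first covariate, the entries $(\widehat\Sigma_N)_{l1}$, $l\ge2$, are independent centred normals with variance $(\widehat\Sigma_N)_{11}/N$. Hence the number of them exceeding $r$ diverges in probability. For each such $l$, the KKT conditions give $|\hat\gamma_l|\ge r/2-\|\widehat\Sigma_N-I\|_\infty\|\hat\gamma\|_1$. This rules out $\|\hat\gamma\|_1=O_p(r)$, which part (i) would imply.*

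## 4. Concluding Remarks

One inequality controls all three lasso problems in the procedure, provided the nodewise solution is centred at $\hat\tau_j^2\Theta_j$. The random centring costs nothing because the inequality is deterministic.

Our argument uses the condition $dr\to0$, as do Song et al. (2024). For the nodewise rates alone, van de Geer et al. (2014) allow the weaker condition $dr^2\to0$, which entrywise control of $\widehat\Sigma_N-\Sigma$ does not reach. We have not revisited variance estimation, which is a separate result in Song et al. (2024).

## Appendix A. Preliminary

We cite two textbook facts (Vershynin, 2018, Section 2.7 and Corollary 2.8.3). First, the sub-exponential norm of $UV-\mathbb E(UV)$ is at most an absolute constant times $\|U\|_{\psi_2}\|V\|_{\psi_2}$. The second is Bernstein's inequality: the average $\bar W$ of $m$ independent centred variables with sub-exponential norms at most $b$ satisfies
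$$\mathbb P(|\bar W|\ge t)\le2\exp\{-cm\min(t^2/b^2,\ t/b)\},\qquad t>0,$$
where $c>0$ is an absolute constant.

**Lemma 5** *Let $q\ge2$ and $\log q\lesssim m$. Consider at most $q^2$ pairs $(U,V)$ with uniformly bounded sub-Gaussian norms, each with $m$ i.i.d. copies. For every $a>0$ there is a constant $M$ such that, with probability at least $1-q^{-a}$, all pairs satisfy*
$$\Big|\frac1m\sum_{i=1}^mU_iV_i-\mathbb E(UV)\Big|\le M\sqrt{\frac{\log q}m}.$$

**Proof** Take $t=M\sqrt{\log q/m}$ with $M\ge1$. Since $\sqrt{m\log q}\gtrsim\log q$, Bernstein's inequality and a union bound give a failure probability of at most $2q^{2-c'M}\le q^{3-c'M}$, for a constant $c'>0$. Choose $M$ large. ■

We list the instances needed. By (B2), $\|\Theta_j\|_2\le1/\kappa$, so by (B1) the variables $X^\top\Theta_j$ have bounded sub-Gaussian norms. If $r\lesssim1$, Lemma 5 with $q=p$ gives, with probability at least $1-1/(2p)$,
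$$\|\widehat\Sigma_N-\Sigma\|_\infty+\|(\widehat\Sigma_N-\Sigma)\Theta\|_\infty\lesssim r. \tag{9}$$

Now assume also (B3), (C1), (C2) and $\log p\lesssim\min_kn_k$. Both $X^\top\beta^\star$ and $\{Z^{(k)}\}^\top\theta^{(k)}$ are $L^2$ projections of $Y$. Hence $\|\beta^\star\|_2^2$ and $\|\theta^{(k)}\|_2^2$ are at most $L^2/\kappa$, and both projections have bounded sub-Gaussian norms. Lemma 5 with $q=p$, together with (2), gives with probability at least $1-1/(2p)$, for all $k$,
$$\|(\widehat\Sigma_N-\Sigma)\beta^\star\|_\infty+\|(\widetilde\Sigma^{(k)}-\Sigma^{(k)})\theta^{(k)}\|_\infty\lesssim r,\qquad \|\xi^{(k)}\|_\infty\lesssim\sqrt{\log p/n_k}. \tag{10}$$
With $q=p_k$ it gives, for each $k$ and with probability at least $1-1/p_k$,
$$\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_\infty+\|\widetilde\Sigma^{(k)}-\Sigma^{(k)}\|_\infty+\|\xi^{(k)}\|_\infty\lesssim r_k. \tag{11}$$
Since $a$ is arbitrary in Lemma 5, the left side of (11) is $O_p(r_k)$ even if $p_k$ is bounded. The constants in (9)–(11) do not depend on the tuning parameters.

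**Lemma 6** *Let $A$ and $B$ be symmetric matrices with $A\succeq0$ and $B\succeq\kappa I$. Let $T$ be a set of $s$ indices with $32s\|A-B\|_\infty\le\kappa$. Suppose that, for some $\mu>0$,*
$$Ah+\mu z=g,\qquad \|z\|_\infty\le1,\qquad z_lh_l=|h_l|\ \text{ for } l\notin T. \tag{12}$$
*If $\|g\|_\infty\le\mu/2$, then*
$$\|h\|_2\le4\mu\sqrt s/\kappa,\qquad h^\top Ah+\mu\|h\|_1\le16\mu^2s/\kappa .$$

**Proof** Multiply the equation in (12) by $h^\top$. Since $z^\top h\ge\|h\|_1-2\|h_T\|_1$ and $g^\top h\le\mu\|h\|_1/2$,
$$h^\top Ah+\tfrac\mu2\|h\|_1\le2\mu\|h_T\|_1\le2\mu\sqrt s\,\|h\|_2. \tag{13}$$
In particular $\|h\|_1^2\le16s\|h\|_2^2$, so
$$h^\top Ah\ge\kappa\|h\|_2^2-\|A-B\|_\infty\|h\|_1^2\ge\tfrac\kappa2\|h\|_2^2 .$$
With (13), this gives the first bound. Substituting the first bound into (13) gives the second. ■

Suppose $\hat u$ minimizes $\frac12u^\top Au-v^\top u+\mu\|u\|_1$, and $b$ is a vector supported on $T$. Then the KKT conditions give (12) with $h=\hat u-b$ and $g=v-Ab$. When $\|g\|_\infty\le\mu/2$ a minimizer exists, because the objective is at least $\mu\|u-b\|_1/2$ minus a constant.

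Define $R$ by $\bar S-\widehat\Sigma_N\beta^\star=\xi+R$.

**Lemma 7** *Assume (B1)–(B3), (C1)–(C3) and $\log p\lesssim\min_kn_k$, and take suitable $\lambda_k\asymp r_k$. When (10) and (11) hold for all $k$,*
$$|R_j|\lesssim\sum_{k\in\mathcal H(j)}w_{kj}s^{(k)}r_k^2+r\min(s_0,1)\qquad\text{for all } j.$$
*If every $s^{(k)}\ge1$, then also $\|R\|_\infty=O_p(\max_ks^{(k)}r_k^2+r)$.*

**Proof** Put $h^{(k)}=\hat\theta^{(k)}-\theta^{(k)}$. By (2) and the definition of $SS_k$,
$$SS_k-(\Sigma\beta^\star)_{\mathcal I(k)}-\xi^{(k)}=(\widetilde\Sigma^{(k)}-\widehat\Sigma^{(k)})h^{(k)}+(\widetilde\Sigma^{(k)}-\Sigma^{(k)})\theta^{(k)}. \tag{14}$$
Averaging with the weights $w_{kj}$ and adding $(\Sigma-\widehat\Sigma_N)\beta^\star$ gives $R$. If $s_0=0$, then $\beta^\star$ and all $\theta^{(k)}$ vanish. So, on the event (10),
$$|R_j|\lesssim\sum_{k\in\mathcal H(j)}w_{kj}\|\widetilde\Sigma^{(k)}-\widehat\Sigma^{(k)}\|_\infty\|h^{(k)}\|_1+r\min(s_0,1).$$
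The KKT conditions for (3) read
$$\widehat\Sigma^{(k)}h^{(k)}+\tfrac12\lambda_kz=\xi^{(k)}. \tag{15}$$
On the event (11), Condition (C3) lets us apply Lemma 6 with $B=\Sigma^{(k)}$ and $T=\operatorname{supp}\theta^{(k)}$. It gives $\|h^{(k)}\|_1\lesssim s^{(k)}r_k$, which proves the first claim.

For the second claim it suffices to show that $\|h^{(k)}\|_1=O_p(s^{(k)}r_k)$. By passing to subsequences, we may assume that $p_k\to\infty$ or that $p_k$ is constant. In the first case, (11) has probability tending to one. In the second, $\widehat\Sigma^{(k)}\succeq\kappa I/2$ with probability tending to one, and inverting it in (15) gives $\|h^{(k)}\|_1=O_p(r_k)$. ■

## Appendix B. Proofs for Main Text

**Proof of Theorem 2.** The bounds (9)–(11) hold together with the stated probability. On that event, (10) and Lemma 7 give $\|\xi+R\|_\infty\le\lambda/2$, while (9) and $s_0r\to0$ give $32s_0\|\widehat\Sigma_N-\Sigma\|_\infty\le\kappa$. Apply Lemma 6 to (4), with $h=\hat\beta_\lambda-\beta^\star$, $g=\xi+R$ and $B=\Sigma$. ■

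**Proof of Theorem 3.**

*Step 1: The nodewise rates.* Work on the event (9), and fix any $j$. The KKT conditions for (5) give
$$\widehat\Sigma_N\widehat C_j+\lambda_j^{(u)}z=\hat\tau_j^2e_j, \tag{16}$$
where $e_j$ is the $j$-th unit vector, $z_j=0$, and $z_{-j}$ is a subgradient of the $\ell_1$ norm at $(\widehat C_j)_{-j}$. Indeed, stationarity says that the left side vanishes off coordinate $j$, and multiplying by $\widehat C_j^\top$ identifies that coordinate as $\hat\tau_j^2$.

Set $h=\widehat C_j-\hat\tau_j^2\Theta_j$. Since $e_j=\Sigma\Theta_j$, equation (16) becomes
$$\widehat\Sigma_Nh+\lambda_j^{(u)}z=\hat\tau_j^2(\Sigma-\widehat\Sigma_N)\Theta_j .$$
This has the form (12) with $T=\operatorname{supp}\Theta_j$, because $j\in T$ and $h$ agrees with $\widehat C_j$ off $T$.

Comparison with $c=e_j$ in (5) shows that $0\le\hat\tau_j^2\le(\widehat\Sigma_N)_{jj}\le2L^2$. By (9), the right side of the last display is therefore at most $\lambda_j^{(u)}/2$ in sup norm, for suitable $\lambda_j^{(u)}$. Since $dr\to0$, Lemma 6 applies with $B=\Sigma$ and gives
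$$\|h\|_2\lesssim\sqrt{d_j}\,r,\qquad \|h\|_1\lesssim d_jr,$$
with constants independent of $j$. Now
$$\tau_j^2-\hat\tau_j^2=\tau_j^2h_j,\qquad \widehat\Theta_j-\Theta_j=h/\hat\tau_j^2,$$
and $\kappa\le\tau_j^2\le\Sigma_{jj}\le L^2$. The first identity gives the rate for $\hat\tau_j^2$, and hence $\hat\tau_j^2\ge\kappa/2$. The second then gives both rates for $\widehat\Theta_j$. This proves (i).

*Step 2: The expansion.* By (6) and the definition of $R$,
$$\Delta=\sqrt n\,\widehat\Theta R+\sqrt n\,(I-\widehat\Theta\widehat\Sigma_N)(\hat\beta_\lambda-\beta^\star). \tag{17}$$
We bound the four factors. On the event (9), part (i) and (16) give
$$\|\widehat\Theta_j\|_1\le\sqrt d\,\|\Theta_j\|_2+\|\widehat\Theta_j-\Theta_j\|_1\lesssim\sqrt d,\qquad
\|I-\widehat\Theta\widehat\Sigma_N\|_\infty\le\max_j\frac{\lambda_j^{(u)}}{\hat\tau_j^2}\lesssim r .$$

Since $a_n\to0$, $n_k\asymp n$ and $s^{(k)}\ge1$, Condition (C3) holds and $\log p\lesssim\max_k\log p_k=o(\sqrt n)$. Lemma 7 therefore gives
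$$\sqrt n\,\|R\|_\infty=O_p(a_n+\sqrt n\,r)=o_p(1).$$
With (10), this shows that $\|\xi+R\|_\infty\le\lambda/2$ with probability tending to one, for suitable $\lambda\asymp\sqrt{\log p/n}$. Also $s_0r\le\rho_n\to0$. Lemma 6, applied to (4) with $g=\xi+R$ and $B=\Sigma$, thus gives
$$\sqrt n\,\|\hat\beta_\lambda-\beta^\star\|_1=O_p(s_0\sqrt{\log p}).$$

Hölder's inequality in (17) now yields
$$\|\Delta\|_\infty=O_p\big\{\sqrt d\,(a_n+\sqrt n\,r)+r\,s_0\sqrt{\log p}\big\}=O_p(\rho_n),$$
which proves (ii). ■
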